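# The Price of Division by Lateral Inhibition in Spiking Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Wu and Yiu normalize spiking attention weights with $n$ leaky integrate-and-fire neurons that share one inhibitory current, and state an error of order $T^{-1/2}$ after $T$ timesteps. Their feedback subtracts, whereas normalization divides. We ask whether any tuning of this circuit divides, and we determine the cost. When the total input ranges over a sufficiently large fixed factor, the least achievable $\ell_1$ error with inhibitory weight at most $G$ is
$$\Theta\big((n/T)^{1/4}+(\log G)^{-2/3}\big).$$
Thus accuracy $\varepsilon$ takes $\Theta(n/\varepsilon^4)$ timesteps and a weight of $\exp(\Theta(\varepsilon^{-3/2}))$. The lower bound covers every leak, threshold, input gain and output scale, and we obtain matching bounds for each leak separately. Polynomial weights suffice when attention is diffuse. Giving the inhibitory pool its own memory restores the rate $T^{-1/2}$ with constant weights.

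## I. Introduction

Softmax attention converts positive numbers $e_1,\dots,e_n$ into weights $\alpha_i=e_i/\sum_je_j$. Guo, Wu and Yiu [1] assign this step to a lateral inhibition circuit. Each $e_i$ drives a leaky integrate-and-fire (LIF) neuron as a spike rate, and the pooled output is subtracted from every membrane. Their Lemma 3 and Theorem 4 state that the output rates approach $\alpha_i$ with error $O(n/\sqrt T)$.

With the unit synapses and unit threshold of [1], this cannot hold. A neuron fires only when it receives an input (Lemma 1), yet normalization must raise rates whose sum is below one. However, that objection disappears if we rescale the output and retune the parameters. Can *some* tuning divide? If so, how strong must the inhibition be, and how long must the circuit run?

We make four contributions.

**(C1) A tuning that divides.** Explicit parameters achieve any prescribed accuracy (Theorem 3).

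**(C2) Matching lower bounds.** Every accurate tuning pays the same costs in time, input spikes and logarithmic weight, up to constants (Theorem 11, Corollary 12).

**(C3) An input-dependent bound.** The weight can be polynomial in $1/\varepsilon$ if attention is spread over $\varepsilon^{-3}$ tokens (Corollary 13).

**(C4) A repair.** An integrating pool gives error $O(\sqrt{n/T})$ (Theorem 14).

The exponents come from three effects. Suppose inputs arrive at total rate about $\kappa$, membranes remember for $\tau$ steps, and each output silences the circuit for $L$ steps. Waiting for the next input changes the output rate by a fraction $1/(\kappa L)$. Simultaneous inputs cause an error of order $\kappa$. Two nearby inputs let a strongly driven neuron fire early, which causes an error of order $(\kappa\tau)^2$. Making all three at most $\varepsilon$ requires $L$ of order
$$L_*=\varepsilon^{-2}+\tau\varepsilon^{-3/2}.$$
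Most of the work lies in proving that no other operating regime does better.

## II. Related Work

**Inhibition and gain.** Divisive normalization is a standard model of cortical responses [2]. Holt and Koch showed that even shunting inhibition can act subtractively on rates [3]. Background noise [4] and feedback in noisy networks [5] can change gain. These studies identify mechanisms. Our question concerns the best worst-case accuracy over all parameters.

**Winner-take-all circuits.** The closest precedent for our construction is Oster, Douglas and Liu [6], who analyze strongly inhibited integrate-and-fire neurons as a race between input spike trains. That the first Poisson arrival selects a neuron in proportion to its rate is classical, as is the theory of counters with dead time [7]. We use both ideas. Su, Chang and Lynch [8] obtain order-optimal decision times for selecting the largest Bernoulli rates, which is a different task from reproducing all their ratios.

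**Spiking softmax.** Common inhibition yields a softmax when neurons fire stochastically at a rate exponential in their potential [9]. Yuan et al. [10] approximate softmax using dedicated exponentiation and division modules. Both use components absent from the circuit in [1]. We know of no earlier lower bound on the cost of normalization in that circuit.

## III. Preliminaries

### A. Notation

For a leak $\beta\in(0,1)$, put $\tau=1/(1-\beta)$ and $\lambda=\log(1/\beta)$. Then $\tau-1\le1/\lambda\le\tau$. Positive constants $c,C$ may change between lines. They are absolute in the lower bounds, and depend only on the range $K$ defined below in the upper bounds.

### B. The Lateral Inhibition Circuit

Inputs are vectors $\mathbf e\in[0,\infty)^n$ with $1\le\|\mathbf e\|_1\le K$. They are encoded by independent Bernoulli variables $x_i(t)$ with means $p_i=\kappa e_i$, where $0<\kappa\le1/K$. Starting from zero potentials and no spikes,
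$$u_i(t)=\beta u_i(t-1)+x_i(t)-g\sum_js_j(t-1)-v\,s_i(t-1),\qquad s_i(t)=\mathbf 1[u_i(t)\ge v].\tag{1}$$
Here $g\ge0$ and $v>0$. Scaling potentials makes the excitatory weight one without loss of generality. The circuit of [1] has $g=1/n$.

Let $\mathbf N=(N_1,\dots,N_n)$ count the output spikes up to time $T$. Put $N=\|\mathbf N\|_1$ and $\boldsymbol\alpha=\mathbf e/\|\mathbf e\|_1$.

**Definition 1 (Accuracy).** A tuning $(g,v,\kappa,M)$, with output scale $M>0$, is *$\varepsilon$-accurate at time $T$* if
$$\mathbb E\|\mathbf N/M-\boldsymbol\alpha\|_1\le\varepsilon\quad\text{for every input.}$$

The tuning may depend on $n,\beta,K,T$ and $\varepsilon$, but not on $\mathbf e$. The error is continuous in $\mathbf e$, so requiring all $e_i>0$ changes nothing.

**Definition 2 (Effective Number of Tokens).** Set $d_{\rm eff}(\mathbf e)=1/\|\boldsymbol\alpha\|_2^2\in[1,n]$.

### C. Volleys and Free Neurons

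Write $h=g+v$ and $u_i^-(t)=u_i(t)-x_i(t)$. The latter is determined by the past. Neuron $i$ is *ready* if $u_i^-(t)\ge v-1$. A *volley* is a step with at least one output spike, and $V$ counts volleys up to time $T$.

**Lemma 1 (No Bursts).** Suppose $h\ge1$. Then $u_i<v+1$, and a neuron fires exactly when it is ready and receives an input. Given the past and a volley at time $t$, the expected number of inputs at $t$ is at most $1+\|\mathbf p\|_1$. In particular, $\mathbb E(N-V)\le\|\mathbf p\|_1\mathbb EV$.

*Proof.* Inductively $u_i^-<v$: it is below $\beta v$ after a step without a spike of neuron $i$, and below $\beta(v+1)-h$ after a spike. This gives the first assertions. For the rest, reveal the inputs of ready neurons until one is present. The unrevealed inputs keep their original law. ∎

A *free neuron of depth $z$* has potential
$$U(k)=X(k)-z\beta^{k-1},\qquad X(k)=\sum_{j=1}^k\beta^{k-j}x(j).$$
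We call $X$ its *trace*. At input rate $p$, let $W(p,z)$ be the first $k$ with $U(k)\ge v$. This time is pathwise nondecreasing in $z$.

After a volley of $m$ spikes at time $\sigma$, and until the next volley, the neurons in (1) are independent free neurons of depths
$$z_i=gm+v\,s_i(\sigma)-\beta u_i(\sigma).\tag{2}$$

We use two standard facts about waiting times. Suppose the conditional mean wait for the next event is always at most $m_+$, and is at least $m_-$ just after an event. Wald's argument, applied to the first event after $T$, gives
$$T/m_+-1\le\mathbb E[\text{number of events up to }T]\le(T+m_+)/m_-.\tag{3}$$
Also, by repeated use of Markov's inequality, a wait exceeds $i\lceil2m_+\rceil$ with probability at most $2^{-i}$.

## IV. Normalization by Lateral Inhibition

Fix a small $\eta>0$ and $1\le d\le\eta^{-3}$. Choose
$$v=\tfrac12,\quad \kappa=\min\Big(\eta,\frac{\sqrt{\eta d}}\tau\Big),\quad L=1+\Big\lceil\frac1{\eta\kappa}+3\tau\log\frac1\eta\Big\rceil,\quad z_0=\tfrac12\beta^{1-L},\quad g=z_0+1.\tag{4}$$
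Then $\beta^{L-1}\le\eta^3$. By Lemma 1 and (2), every depth after a volley is at least $z_0$.

**Lemma 2 (Early Firing).** If $d_{\rm eff}\ge d$, then, given the past up to a volley, the next volley comes in fewer than $L$ steps with probability at most $10K^2\eta$.

*Proof.* To fire at step $L-j$, neuron $i$ needs an input. Its trace $X^-$ before that input must also be at least $y_j=(\beta^{-j}-1)/2$. Subadditivity of the square root gives
$$\mathbb P(X^-\ge y)\le y^{-1/2}p_i\sum_{r\ge1}\beta^{r/2}\le2p_i\tau y^{-1/2}.$$
Moreover,
$$\sum_{j\ge1}y_j^{-1/2}\le\sqrt2\int_0^\infty(\mathrm e^{\lambda s}-1)^{-1/2}\,ds=\sqrt2\pi/\lambda\le5\tau.$$
A union bound gives $10\tau^2\|\mathbf p\|_2^2\le10K^2\kappa^2\tau^2/d\le10K^2\eta$. ∎

**Theorem 3 (Division Is Achievable).** For small $\varepsilon$ and $1\le d\le\varepsilon^{-3}$, take $\eta=c\varepsilon$ in (4). Then
$$L\le C\big(\varepsilon^{-2}+\tau\varepsilon^{-3/2}d^{-1/2}+\tau\log(1/\varepsilon)\big),\qquad\log g\le C\lambda L.$$
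For every $T\ge nL/\eta^2$, the scale $M=T/L$ gives error at most $\varepsilon$ on all inputs with $d_{\rm eff}\ge d$. The choice $d=1$ covers every input and has $L\le CL_*$.

*Proof.* The size bounds follow from (4). Let volley $k$ occur at time $\sigma_k$, contain $m_k$ spikes, and leave maximum depth $D_k$. Put $\Delta_k=\sigma_{k+1}-\sigma_k$.

**Step 1 (Depths).** By (2),
$$D_k\le\beta^{\Delta_{k-1}}D_{k-1}+gm_k+\tfrac12,$$
where the first term is absent for $k=1$. Lemma 2 bounds the conditional mean of $\beta^{\Delta_{k-1}}$ by $C\eta$, and Lemma 1 gives $\mathbb Em_k\le1+K\eta$. Hence $\mathbb ED_k\le(1+C\eta)z_0$ for all $k$.

Outside an event of probability $C\eta$, we have $m_k=1$ and, if $k>1$, both $\Delta_{k-1}\ge L$ and $D_{k-1}\le z_0/\eta$. In that case $D_k\le(1+C\eta^2)z_0$.

After volley $k$, all neurons are ready from step $L+b_k$ onward, where $b_k=\lceil\lambda^{-1}\log(D_k/z_0)\rceil$. We have $\mathbb Eb_k\le1+C\eta\tau$. Since $\kappa\tau\le1/\eta$, we also have $\kappa b_k\le C\eta$ with probability at least $1-C\eta$.

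**Step 2 (Winners).** Except with probability $C\eta$, there is no early volley and no input in steps $L,\dots,L+b_k-1$. The next step carrying an input is then a volley. That step carries an input to neuron $i$ alone with probability at least $\alpha_i(1-\|\mathbf p\|_1)$.

Successive maximal couplings therefore give independent labels $\xi_k\sim\boldsymbol\alpha$ such that volley $k+1$ is a single spike of neuron $\xi_k$, except with probability $C\eta$.

**Step 3 (Counts).** We have $\mathbb E\sigma_1\le2/\kappa$ and
$$\mathbb E(\Delta_k-L)_+\le\mathbb Eb_k+2/\kappa\le C\eta L.$$
Since $T<\sigma_{V+1}$,
$$L(M-V)_+\le\sigma_1+\sum_{k\le M}(\Delta_k-L)_+.$$
At most $M$ gaps of length at least $L$ fit before time $T$, so Lemma 2 also gives $\mathbb EV\le1+M+C\eta\,\mathbb EV$. Together these imply $\mathbb E|V-M|\le C\eta M$.

By Lemma 1 and Step 2, $\mathbf N$ is now within expected $\ell_1$ distance $C\eta M$ of the count vector of $\xi_1,\dots,\xi_{\lceil M\rceil}$. Their empirical distribution has expected error at most $\sqrt{n/M}\le\eta$. The total error is at most $C\eta\le\varepsilon$. ∎

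## V. Weight and Timestep Lower Bounds

We may assume $v<\tau$, since otherwise no neuron fires. All passage times at positive rates then have finite mean. Put
$$\bar v=\max(1,v),\qquad w(p)=\mathbb EW(p,0).$$
A *restarted neuron* is a free neuron that starts at depth zero and returns to depth zero after each crossing. Its crossings cut time into independent *segments* of mean length $w(p)$. Let $J(s)$ count its crossings up to time $s$.

### A. Passage Times

**Lemma 4 (Recovery Estimates).** Let $W=W(p,z)$ and $\ell_z=\lambda^{-1}\log_+(z/(p\tau))$, where $z\ge0$.

(a) The function $p\,w(p)$ is nonincreasing and is at least $\bar v$.

(b) If $W\le k$, then $X(k)>z\beta^{k-1}$.

(c) $\mathbb EW\le z/p+2w(p)$ and $\mathbb EW\le\ell_z+2\tau+2w(p)$.

(d) $\mathbb E(\ell_z-W)_+\le\tau$ and $\mathbb EW\ge\ell_z-2\tau+w(p)/2$.

*Proof.* (a) By Wald's identity, $p\,w(p)$ is the expected number of inputs needed to cross. At least $\bar v$ are needed. Shortening the geometric gaps between inputs can only reduce their number.

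(b) The sequence $\beta^{1-k}X(k)$ is nondecreasing.

(c) The potential is nonnegative after $\lceil z\rceil$ inputs, and the remaining mean time is then at most $w(p)$. Since $1/p\le w(p)$, this proves the first bound. For the second, wait $\lceil\ell_z\rceil$ steps, after which the depth is at most $p\tau$, and apply the first.

(d) If $\ell_z>0$, Markov's inequality gives $\mathbb P(U(k)\ge0)\le\beta^{\ell_z+1-k}$. Summing over $k\le\ell_z$ and using (b) proves the first bound.

Now take $k=\max(0,\lceil\ell_z-\tau\rceil)\le\ell_z$. Then $\mathbb E\min(W,k)\ge k-\tau$. With probability at least $1/2$, the neuron has not crossed after $k$ steps and still has nonnegative depth. Its remaining mean time is then at least $w(p)$. ∎

We also need an elementary inequality. Suppose weights $\omega_i\in[0,1]$ have sum at least $y>1$, and put $\omega_i'=\min(1,\omega_i/(y-1))$. Removing any one weight leaves a sum of at least $y-1$, so $\sum_{j\ne i}\omega_j'\ge1$ for every $i$. Therefore
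$$\sum_{i\ne j}\omega_i'\omega_j'\ge1.\tag{5}$$

**Lemma 5 (Thinning).** If $v>1$ and $0<\delta\le1/2$, then
$$\mathbb P\big(W(\delta p,0)\le s\big)\le C\delta^2\big(1+s/w(p)\big)^3.$$

*Proof.* Take a rate-$p$ train, with restarted crossing times $t_1<t_2<\cdots$. Mark each input independently with probability $\delta$. Let $t$ be the first time the trace $X^*$ of the marked inputs reaches $v$. Then $t_j\le t<t_{j+1}$ for some $j\ge1$.

Fewer than $v$ unmarked inputs lie in $(t_j,t]$. Indeed, if $t>t_j$, the full trace of the current segment is below $v\le X^*(t)$. Its unmarked part is therefore below $\beta^{t-t_j}X^*(t_j)<\beta^{t-t_j}v$. Each unmarked input contributes at least $\beta^{t-t_j}$.

Let $Q$ count the marked inputs after $t_j$ that precede the $\lceil v\rceil$-th unmarked one. We have shown that $X^*(t_j)+Q\ge v$. Apply (5) with $y=v$. Give an input at time $r\le t_j$ weight $\beta^{t_j-r}$, and give each of the $Q$ later inputs weight one.

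In any segment, the inputs before the last two have total weight below $v-1$, because the penultimate input did not cause a crossing. So the modified weights of all inputs up to $t_j$ sum to at most $3j$.

Each later input has modified weight $\theta=\min(1,1/(v-1))$, and $(\lceil v\rceil+1)\theta\le4$. The negative binomial variable $Q$ thus satisfies
$$\theta\,\mathbb EQ\le8\delta,\qquad\theta^2\,\mathbb EQ(Q-1)\le(8\delta)^2.$$
It is independent of the earlier marks. Given the full train, (5) and Markov's inequality bound the probability of $t_j\le t<t_{j+1}$ by $(3j+8)^2\delta^2$. Summing over $j\le J(s)$ gives $\mathbb P(t\le s)\le C\delta^2\,\mathbb EJ(s)^3$.

Segment lengths have exponential tails on the scale $w(p)$. By the Paley–Zygmund inequality, each is at least $w(p)/2$ with probability at least $c$. Hence $J(s)$ is dominated by a sum of $\lfloor2s/w(p)\rfloor+1$ geometric variables of bounded mean. This gives $\mathbb EJ(s)^3\le C(1+s/w(p))^3$. ∎

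### B. Accuracy Forces Long Pauses

In Lemmas 6–10, assume that $n\ge2$ and $K=1000$, and fix a tuning that is $\varepsilon$-accurate at time $T$. Here $\varepsilon$ is below a sufficiently small absolute constant. Unlisted coordinates of a test input are zero, and those neurons never fire. Write
$$a=\kappa\tau,\qquad w=w(\kappa),\qquad\mu=T/M,\qquad\ell=\lambda^{-1}\log_+(h/a).$$
For every input,
$$\mathbb E|N-M|\le\varepsilon M,\qquad M\ge1/(2\varepsilon).\tag{6}$$
The second inequality follows by testing $\alpha_1=\min(1/2,1/(2M))$, since $N_1$ is an integer.

**Lemma 6 (Weak Feedback Fails).** We have $h\ge4\bar v$. Consequently $g\ge3h/4$, and every depth after a volley is at least $h/2$.

*Proof.* With one active neuron, $u^-\ge-h$ at all times. Steps 1 and 2 rule out $h<1$.

**Step 1 (One neuron, $h<1$).** Let $A$ count inputs up to $T$. Since $v\le h<1$, the closed interval between two consecutive inputs contains a spike. Thus $N\ge(A-1)/2$. Testing rate $K\kappa$ gives $M\ge K\kappa T/3$.

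Define
$$\Phi(y)=\lambda^{-1}\log\big(1+y_+/(h\tau)\big),\qquad\phi=\Phi(1)\le1/h.$$
An input raises $\Phi$ by at most $\phi$, and decay never raises it. After a spike, the update $y\mapsto\beta y-h$ either lowers $\Phi$ by one or makes the potential negative. The latter happens at most once per input. Hence $N\le FA$, where $F=\min(\phi+1,T)$.

Put $r=(1-\varepsilon)M/T$. Testing rate $\kappa$ gives
$$r\le\min(1,F\kappa),\qquad F\ge K/4,\qquad hr\le2\kappa.$$

**Step 2 (Two neurons, $h<1$).** Drive two neurons at rate $p=K\kappa/2$ each. Let $B=\lfloor F/20\rfloor$, so that $F/40\le B\le\min(\phi/8,T/20)$. By convexity,
$$\beta^{-B}-1\le(\beta^{-\phi}-1)/8=1/(8h\tau).$$
Suppose $u_i^-(t)>-1/2$ and neuron $i$ receives an input in steps $t,\dots,t+B-1$. Feedback is at most $2h$ per step, so
$$u_i(t+B-1)\ge\tfrac12\beta^{B-1}-2h\tau(1-\beta^B)\ge\tfrac14\beta^B\ge h\ge v.$$
The neuron therefore fires at time $t+B-1$.

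The negative part of its potential grows only through feedback, by at most $hN$ in total. An input arriving when $u_i^-\le-1/2$ reduces that part by at least $1/2$. So the expected number of times with $u_i^-\le-1/2$ is at most $2h\,\mathbb EN/p\le10T/K$. It follows that
$$\mathbb EN\ge1.8\,T(1-\mathrm e^{-pB})\ge1.8\,T(1-\mathrm e^{-Kr/80})\ge1.6\,Tr.$$
This contradicts (6). Hence $h\ge1$.

**Step 3 (Comparison with restarts).** Give one active neuron and a restarted neuron the same inputs, and write $J=J(T)$.

If the active neuron fires at consecutive times $t<t'$, Lemma 1 gives $u^-(t+1)<\beta(v+1)-h<\beta$. Thus the inputs in $[t,t']$ alone produce a trace of at least $v$ at $t'$. The restarted neuron must cross in that interval, so $N\le2J+1$.

Conversely, $\lceil h/\bar v\rceil$ consecutive segments without a spike leave the active neuron at nonnegative potential. It then fires by the end of the next segment. Hence
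$$J+1\le(N+1)(h/\bar v+2).$$

At rate $\kappa$, the first comparison and (3) give $T/w\ge M/3$. At rate $K\kappa$, Lemma 4(a) and (3) then give $\mathbb EJ+1\ge KM/3$. The second comparison yields $h/\bar v\ge K/6-2\ge4$. The remaining assertions follow from (2) and Lemma 1. ∎

**Lemma 7 (Long Pauses).** We have
$$\tau+w\le C\varepsilon\mu,\qquad|\mu-\ell|\le C\varepsilon\mu.\tag{7}$$
Consequently,
$$\log(h/a)\ge c/\varepsilon,\qquad\bar v\le\kappa\mu\le2a\log(h/a),\qquad a+\bar v\le\varepsilon^2h.\tag{8}$$

*Proof.* Put $m_1=\mathbb EW(\kappa,h/2)$ and $m_2=\mathbb EW(K\kappa,h)$. When a free neuron of depth $h/2$ crosses, one of initial depth $h$ with the same inputs has remaining depth at most $h/2$. So $\mathbb EW(\kappa,h)\le2m_1$. Applying (3) and (6) to one active neuron at each of the two rates gives
$$m_1\le(1+6\varepsilon)\mu,\qquad m_2\ge(1-3\varepsilon)\mu.\tag{9}$$

Suppose $h<\mathrm e^6a$, and put $k=\mathrm e^{-6}h/\kappa<\tau$. Since $\beta^{1-\tau}\le\mathrm e$, Lemma 4(b) and Markov's inequality give
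$$\mathbb P\big(W(\kappa,h/2)\le k\big)\le2\mathrm e\kappa k/h<1/2.$$
Thus $m_1\ge k/2$, and also $m_1\ge w$. Lemma 4(a,c) now gives
$$m_2\le(h/\kappa+2w)/K\le(2\mathrm e^6+2)m_1/K<0.9\,m_1,$$
contradicting (9).

So $h\ge\mathrm e^6a$, and Lemma 4(c,d) yields
$$m_1\ge\ell-3\tau+w/2,\qquad m_2\le\ell-6/\lambda+2\tau+2w/K.$$
Since $1/\lambda\ge\tau-1$ and $w\ge1/\kappa\ge K$, we get $m_1-m_2\ge\tau+w/4$. These inequalities and (9) prove (7).

For (8), use $\log(h/a)=\lambda\ell\ge\ell/\tau$ and $\bar v\le\kappa w$. The last assertion of (8) follows from the first two. ∎

Let $X_i$ be the trace of all inputs to neuron $i$ since time one. Call a volley *regular* if $\sum_iX_i\le\varepsilon h$ at that time.

**Lemma 8 (Nearly Equal Depths).** For every input, the expected number of irregular volleys up to $T$ is at most $\varepsilon M$. After a regular volley,
$$\max_iz_i\le(1+12\varepsilon)\min_iz_i.$$
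If at most two neurons are active, these depths lie in $[h/2,3h]$.

*Proof.* Every volley requires an input. Given $x_i(t)=1$, the rest of $\sum_jX_j(t)$ has mean and variance at most $Ka$. By Chebyshev's inequality and (8), the expected number of irregular volleys is at most
$$K\kappa T\,\frac{4Ka}{(\varepsilon h)^2}\le CM\varepsilon^{-2}(a/h)^2\log(h/a)\le\varepsilon M.$$

Write $u_i=X_i-gS-vS_i$, where $S_i(t)=\sum_{r<t}\beta^{t-1-r}s_i(r)$ and $S=\sum_iS_i$. If neuron $j$ fires in a regular volley, then $gS\le X_j\le\varepsilon h$. Since $v\le g$, every $u_i$ lies in $[-2\varepsilon h,v+1)$. Equation (2) gives $|z_i-gm|\le3\varepsilon h$. Together with $z_i\ge h/2$, this proves both depth bounds. ∎

Here is how we will use this lemma. Suppose that, after every regular volley, neuron 1 fires in the next volley with conditional probability at most $q$. Then $\mathbb EN_1\le1+\varepsilon M+q\,\mathbb EV$. Accuracy and (6) imply
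$$\alpha_1\le q+5\varepsilon.\tag{10}$$

### C. Accuracy Forces Sparse Input

**Lemma 9 (Integration Fails).** We have $v\le1$ and $a\le a_0$ for an absolute constant $a_0$.

*Proof.* Test $\mathbf e=(\delta,1)$ with $\delta\le1$, so that $\alpha_1\ge\delta/2$. In (10) we may take $q=\mathbb P(W_1\le W_2)$ for independent times
$$W_1=W(\delta\kappa,h/2),\qquad W_2=W(\kappa,3h).$$

**Step 1 (Dense input).** Suppose $a\ge a_0\ge4$ and $v\le a/4$. Take $\delta=1/100$, and let $k$ be the first step with $h\beta^{k-1}\le a/12$. Since $\tau\ge a$, we have $\beta\ge1/2$, and so $h\beta^{k-1}>a/24$.

At step $k$, the first trace has mean at most $a/100$ and the second has mean at least $3a/4$. Both variances are at most $a$. With probability at least $1-C/a$, the first is below $a/48$ and the second is at least $a/2$. Then $W_2\le k<W_1$. For a sufficiently large $a_0$, this contradicts (10).

Thus $a\le a_0\bar v$, and Lemma 4(a) gives $\tau\le a_0w$.

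**Step 2 (High threshold).** Suppose $v>1$. Let $k$ be the last step with $(h/2)\beta^{k-1}\ge2+2a$. It exists by (8). Inequality (5) with $y=2+2a$ shows that the first trace at step $k$ is at least $y$ with probability at most $(\delta a/(y-1))^2\le\delta^2$.

Otherwise neuron 1 has not crossed and is still negative. Its remaining time then dominates $W(\delta\kappa,0)$.

After step $k$, neuron 2 has depth at most $12(1+a)$. By Lemma 4(c), its conditional mean remaining time is always at most $Cw$. Therefore $\mathbb E(W_2-k)_+^3\le Cw^3$. Independence and Lemma 5 give $q\le C\delta^2$. A sufficiently small constant $\delta$ contradicts (10). ∎

From now on $w=1/\kappa$. After a volley, define the *ideal race* by starting all neurons freely at the common depth $z=\min_iz_i$, with the actual inputs. It ends at the first crossing, which is no later than the next volley.

**Lemma 10 (Two Collision Errors).** We have $\kappa\le C\varepsilon$ and $a^2\le C\varepsilon$. For every input, the volley after a regular volley is a single spike by the unique winner of the ideal race, except with conditional probability $C\varepsilon$.

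*Proof.* **Step 1 (Simultaneous inputs).** Test $\mathbf e=(1,1)$. A neuron that fired in the last volley has depth at most $2h$. By Lemma 4(c) and (7), the mean wait for a volley is always at most $(1+C\varepsilon)\mu$. So (3) and (6) give $\mathbb EV\ge(1-C\varepsilon)M$ and $\mathbb E(N-V)\le C\varepsilon M$.

After a regular volley, let $R_i$ be the first step at which free neuron $i$ is ready. Since $v\le1$, it stays ready until its next input. Its crossing time is thus $R_i$ plus an independent geometric variable.

Lemma 4(c,d) and $a\le a_0$ imply $\mathbb E|R_i-\ell|\le C/\kappa$. By Jensen's inequality, both neurons cross together with probability
$$\frac\kappa{2-\kappa}\,\mathbb E(1-\kappa)^{|R_1-R_2|}\ge c\kappa.$$
Hence $\mathbb E(N-V)\ge c\kappa(\mathbb EV-\varepsilon M)-1$. This proves $\kappa\le C\varepsilon$.

**Step 2 (The ideal race).** For any input, let $\underline W$ and $\overline W$ be the race lengths from common depths $z$ and $(1+12\varepsilon)z$. After a regular volley, the actual length lies between them.

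Waiting $j=\lceil12\varepsilon\tau\rceil$ steps reduces the larger depth to at most $z$. So $\mathbb E(\overline W-\underline W)\le j$. If the lengths differ, the longer race needs another input, which takes mean time at least $1/\|\mathbf p\|_1$. Therefore
$$\mathbb P(\overline W\ne\underline W)\le j\|\mathbf p\|_1\le C\varepsilon.$$
As in Lemma 1, the last step of the ideal race carries a second input with probability at most $K\kappa$. This proves the assertion about winners.

**Step 3 (Nearby inputs).** If $\tau<20$, the bound on $a$ follows from Step 1. Otherwise take three independent rate-$\kappa$ trains $A,B,B'$. Give $A$ to neuron 1 and the union of $B$ and $B'$ to neuron 2. This is the input $(1,2-\kappa)$, for which $\alpha_1\ge1/3$.

Consider passage times from the common depth $z$. We have $W_2\le\min(W_B,W_{B'})$. Symmetry of the three trains gives
$$\mathbb P(W_A<W_2)\le\tfrac13-\mathbb P\big(W_2\le W_A<\min(W_B,W_{B'})\big).\tag{11}$$

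Let $k$ be the first step with $z\beta^{k-1}\le3/2-v$, and put $b=\lfloor\tau/20\rfloor$. Since $\beta^{2b}\ge0.9$, the trace needed to cross lies in $[1.35,1.5]$ throughout the window $k,\dots,k+2b-1$. Consider three independent events.

1. All three traces are at most $1/4$ at step $k-1$. This has probability at least $c$: exclude inputs in the preceding $\lceil\tau\log(8a_0)\rceil$ steps, and apply Markov's inequality to the older inputs. By Lemma 4(b), none of the three has crossed.
2. In the window, $A$ has no input, and $B$ and $B'$ have exactly one each, in different halves. This has probability at least $(b\kappa)^2(1-\kappa)^{6b}\ge ca^2$.
3. After the window, $A$ receives two inputs before either other train receives one. This has probability at least $c$.

On their intersection, the individual traces stay at most $1.25$ in the window, while the union reaches $1.9$. Afterwards, the first input of $A$ either causes a crossing or leaves it ready, so $A$ crosses by its second input.

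The subtracted probability in (11) is therefore at least $ca^2$. Step 2 and (10) give $1/3\le1/3-ca^2+C\varepsilon$. ∎

### D. The Cost of Accuracy

**Theorem 11 (Lower Bound for Every Tuning).** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $n\ge2$, $K\ge1000$, $\beta\in(0,1)$ and $\varepsilon\le\varepsilon_0$. Every tuning that is $\varepsilon$-accurate at time $T$ satisfies
$$\log g\ge c\lambda L_*,\qquad T\ge c\,nL_*/\varepsilon^2,\qquad\kappa T\ge c\,n/\varepsilon^3,$$
where $L_*=\varepsilon^{-2}+\tau\varepsilon^{-3/2}$. For fixed $K$, Theorem 3 with $d=1$ attains all three bounds simultaneously, up to constants.

*Proof.* Restricting the inputs reduces the lower bounds to $K=1000$.

**Step 1 (Weight).** Lemmas 7 and 10 give
$$\mu\ge c/(\varepsilon\kappa)\ge cL_*.\tag{12}$$
Also $\lambda\ell\ge\ell/\tau\ge c/(\varepsilon a)$, so $\log(1/a)\le\lambda\ell/2$. Since $\log h=\lambda\ell+\log a$ and $g\ge3h/4$, we obtain $\log g\ge c\lambda L_*$.

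**Step 2 (Number of outputs).** Test $\mathbf e=(1/n,\dots,1/n)$. Let $\xi_k$ be the winner of the ideal race after volley $k$, with ties broken uniformly. Each race ends by the next volley, and its winner is uniform given the past. So the $\xi_k$ are independent and uniform.

Lemma 1, Lemma 10 and (6) give $\mathbb E(N-V)\le C\varepsilon M$ and $\mathbb E|V-M|\le C\varepsilon M$. Put $m=\lceil M\rceil$. By Lemmas 8 and 10, the count vector of $\xi_1,\dots,\xi_m$ is within expected $\ell_1$ distance $C\varepsilon M$ of $\mathbf N$. Accuracy therefore implies
$$n\,\mathbb E|Y|\le C\varepsilon m,\qquad Y=\operatorname{Bin}(m,1/n)-m/n.$$
The variance $s^2$ of $Y$ lies in $[m/(2n),m/n]$, and $\mathbb EY^4\le s^2+3s^4$. Hölder's inequality gives $\mathbb E|Y|\ge s^2/\sqrt{1+3s^2}$. Hence $M\ge cn/\varepsilon^2$.

Multiplying by (12) proves the other two lower bounds. Attainment follows from (4), where $d=1$ gives $L\le CL_*$ and $\kappa L\le C/\varepsilon$. ∎

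The expected number of input spikes lies between $\kappa T$ and $K\kappa T$. Its optimal order is therefore $n/\varepsilon^3$.

**Corollary 12 (Optimal Error).** Fix $K\ge1000$, and let $T\ge n\ge2$ and $G\ge3$. The infimum of the worst-case error over all leaks and all tunings with $g\le G$ is
$$\Theta\big((n/T)^{1/4}+(\log G)^{-2/3}\big).$$
For a fixed leak, such as the value $\beta=1/2$ used in [1], it is
$$\Theta_\beta\big((n/T)^{1/4}+(\log G)^{-1/2}\big).$$

*Proof.* We always have $L_*\ge\varepsilon^{-2}$ and $\lambda L_*\ge\varepsilon^{-3/2}$. The choice $\tau=\varepsilon^{-1/2}$ attains both up to constants. For fixed $\beta$, both quantities have order $\varepsilon^{-2}$. Apply Theorems 3 and 11. Errors bounded away from zero are absorbed in the constants, since a large $M$ always gives error at most two. ∎

## VI. Input-Dependent Bounds

Early firing needs two nearby inputs to the same neuron. This becomes rarer as attention spreads over more tokens.

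**Corollary 13 (Diffuse Attention).** For small $\varepsilon$, error $\varepsilon$ on all inputs with $d_{\rm eff}\ge d$ is achievable with
$$\log g=O\big(\varepsilon^{-3/2}d^{-1/2}+\log(1/\varepsilon)\big).$$
In particular, polynomial weights suffice when $d\ge\varepsilon^{-3}$.

*Proof.* Apply Theorem 3 with $\tau=\varepsilon^{-2}$, replacing $d$ by $\min(d,\varepsilon^{-3})$. ∎

## VII. Design Rules for Practitioners

The circuit (1) times each pause by the decay of one inhibitory pulse. A separate integrator avoids that cost. The following controller adapts leaky-bucket rate regulation [11].

**Theorem 14 (An Integrating Pool).** Let $Q(t)$ be the total number of outputs up to time $t$, minus $t/(2K)$. In (1), replace $g\sum_js_j(t-1)$ by $b(t)=\mathbf 1[Q(t-1)>0]$. Take $\beta\le1/5$, $v=3/10$, $\kappa=1/K$ and $M=T/(2K)$. Then, for every input and every $T$,
$$\mathbb E\|\mathbf N/M-\boldsymbol\alpha\|_1\le2K(\sqrt n+\sqrt3)/\sqrt T.$$

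*Proof.* Unrolling the recurrence gives $u_i(t)-x_i(t)+b(t)\in[-5/8,1/4]$. Hence $s_i(t)=x_i(t)(1-b(t))$.

The conditional mean increment of $Q$ is negative when $Q>0$ and positive otherwise. The increment has second moment at most three. So $\mathbb EQ(T)^2\le3T$.

Each $N_i-\alpha_iN$ is a martingale in time, with increments of variance at most $\alpha_i$. Therefore
$$\mathbb E\|\mathbf N-M\boldsymbol\alpha\|_1\le\sum_i\sqrt{\alpha_iT}+\sqrt{3T}\le(\sqrt n+\sqrt3)\sqrt T.\qquad∎$$

The results give three design rules.

1. **If the circuit is kept,** use $1-\beta\asymp\sqrt\varepsilon$ and $\kappa\asymp\varepsilon$. This attains the optimal orders of time and logarithmic weight together.
2. **Budget for weight range.** With $b$-bit integer weights, the worst-case error is at least $cb^{-2/3}$, however long the circuit runs.
3. **If the circuit can change,** give the pool an integrator and a threshold. Then $O(n/\varepsilon^2)$ steps suffice.

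## VIII. Discussion

The lower bound also describes how an accurate circuit must operate. One input spike must suffice to fire a resting neuron, inputs must be sparse on the membrane timescale, and all but an $O(\varepsilon)$ fraction of them must produce no output. Averaging many inputs before firing fails because it favors strongly driven neurons disproportionately.

No retuning of the normalization circuit in [1] gives its stated convergence rate. This concerns one component of the universal approximation argument there, and does not rule out universal approximation by other circuits.

**Limitations.** The results concern independent Bernoulli inputs and the dynamics (1), which have no bias current, no floor on the potential and no separate synaptic time constant. The lower bound uses concentrated inputs and a range $K\ge1000$. We have not proved it for narrower ranges, nor a matching lower bound for Corollary 13 as $d$ grows. The constants are not optimized, and we report no experiments.

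## IX. Conclusion

Pooled subtractive feedback among LIF neurons can perform the division in softmax attention. For accuracy $\varepsilon$, its optimal costs are $\Theta(n/\varepsilon^4)$ timesteps, $\Theta(n/\varepsilon^3)$ input spikes and an inhibitory weight of $\exp(\Theta(\varepsilon^{-3/2}))$. One tuning attains all three. An integrating pool reduces the time to $O(n/\varepsilon^2)$ and the weight to a constant.
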